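# A Data-Rate Theorem for Voltage Feedback in Moderately Loaded AC Networks, with Application to Safe Optimal Power Flow Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much communication is needed to supply a real-time optimal power flow (OPF) controller with accurate voltages. We use the exact AC equations of a known, moderately loaded network with $N$ nodes and any topology. Each load changes by at most a fraction $\omega$ of its rating per unit time. The answer is governed by a factorization norm $\Gamma$ of the impedance matrix. For resistive-inductive lines, $\Gamma$ is at most $\sqrt2$ times the total rating divided by the smallest short-circuit power. If $\Gamma\le1$ and the setpoints are ramp-limited, an event-triggered filter with a magnitude meter at each node and a delay-free channel tracks all voltages within $\epsilon$ using $O(\Gamma\omega/\epsilon)$ reports per unit time, whatever $N$ is. Conversely, as $\epsilon\to0$, every causal scheme needs $\Omega(\Gamma\omega/\epsilon)$ bits per unit time, whatever its sensors and controller. The filter is therefore optimal up to the $O(\log N)$ bits that identify the sender. On a uniform feeder its report rate is optimal up to a constant, and deterministic load metering needs $\Omega(N)$ times more messages. We then couple the filter with a sampled safe gradient flow. Given a feasible start, a strongly convex cost, and a feasibility margin that dominates the linearization error, the voltage limits hold exactly at all times under moving loads, and the cost tracks the global AC optimum up to an explicit error.

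## I. Introduction

This work concerns the information that a distribution operator must collect to steer distributed energy resources (DERs) in real time. Batch solvers for the AC OPF take all loads as inputs. Feedback methods [1]–[3] use voltage measurements instead. Colot *et al.* [1] motivate their feedback-based safe gradient flow (SGF) by the cost of reading every load meter in real time. Their controller, however, needs a fresh voltage for every protected node at every step. When all nodes are protected, it reads as many meters as the methods it replaces. Pseudo-measurements are allowed in [1], but their accuracy is assumed, and event-triggered operation is left for future work.

We ask whether voltage feedback saves communication at all, and how much communication cannot be avoided.

*Prior work.* The SGF was introduced in [4]. For fixed loads and inexact data, [1] proves local practical stability and invariance of an inflated feasible set. Guarantees of this type were extended to learned controllers in [5]. A Kalman filter is placed in the feedback optimization loop in [6].

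Voltage control with two bits per node and iteration is analyzed in [7], for fixed loads on a linearized radial model, with an iteration bound containing the factor $N^3/\epsilon^2$. The selection of meters for voltage certification is studied in [8], [9]. Triggering on prediction errors is standard in event-based estimation [10]. Data-rate theorems are classical for unstable dynamics [11], [12], and they have been extended to event-triggered control [13]. We know of no earlier pair of matching upper and lower bounds for tracking AC voltages under moving loads.

*Contributions.* All results assume the loading condition $\kappa\le3/16$ of Section II.

*(c1)* We give an event-triggered filter for voltage magnitudes in the exact AC model. Its number of reports depends on the network only through a constant $\Gamma$. For $\Gamma\le1$ and ramp-limited setpoints, it uses $O(\Gamma\omega/\epsilon)$ reports per unit time (Theorem III.4).

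*(c2)* If the loads can range over an open set, every causal scheme needs $\Gamma\omega/(5\epsilon)$ bits per unit time, less a term independent of $\epsilon$ (Theorem III.5). For $\Gamma\le1$, this determines the asymptotic rate of each network up to a factor $O(\log 2N)$.

*(c3)* A sampled SGF driven by the filter satisfies both voltage limits exactly, from a feasible start, as long as its subproblems are feasible. Under strong convexity and a margin condition, they are always feasible, and the cost approximately tracks the global optimum (Theorem III.6).

*(c4)* On radial networks, the topology and upper bounds on the impedances suffice, at the price of a logarithmic factor (Theorem III.7). On a uniform feeder and for small $\epsilon$, voltage metering beats every deterministic load-metering protocol by a factor $\Omega(N)$ (Proposition IV.1).

Several of our tools are borrowed. The constant $\Gamma$ is a weighted form of the $\gamma_2$ norm [14]. Bounding normalized prediction errors by an energy is familiar from online regression with drift [15] and greedy kernel interpolation [16]. The volume argument behind the converse follows [11], [12]. Our contribution is to show that one minimization yields both a filter for the nonlinear AC model and a worst-case load motion against every competitor.

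## II. Problem Formulation

*Notation.* We write $(\cdot)^*$ for the entrywise conjugate, $(\cdot)^{\mathsf H}$ for the conjugate transpose, and $\circ$ for the entrywise product. Vector quotients and inequalities are entrywise. For a Hermitian $A\succ0$, let $\|x\|_A^2:=x^{\mathsf H}A^{-1}x$. This norm decreases as $A$ increases, and $\|x\|_A\le c$ if and only if $xx^{\mathsf H}\preceq c^2A$. With the Schur product theorem and the Cauchy–Schwarz inequality, this gives:

- (N1) $\|x\|_\infty\le\|x\|_A$ if $A$ has unit diagonal;
- (N2) $\|x\circ y\|_{A\circ B}\le\|x\|_A\|y\|_B$;
- (N3) $\|\Re x\|_{\Re A}\le\|x\|_A$;
- (N4) $\|x+y\|_{A+B}^2\le\|x\|_A^2+\|y\|_B^2$.

### A. Distribution system model

Consider a substation and $N$ further nodes. In per unit, the voltages, current injections and power injections satisfy

$$v=\mathbf 1+Zi,\qquad s=v\circ i^*,\tag{1}$$

where the impedance matrix $Z\in\mathbb C^{N\times N}$ is invertible. The network may be meshed. Models with shunts or several wye-connected phases take the form (1) after normalization by their nonzero no-load voltages.

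We write $s=u-w$, with DER setpoints $u\in\mathcal U$ and loads $w\in\mathcal W$. The sets $\mathcal U,\mathcal W\subset\mathbb C^N$ are compact, and $\mathcal U$ is convex.

**Assumption 1** (*Moderate loading*). There are ratings $\sigma_n>0$ such that $w$ and $u-w$ lie in $\mathcal S:=\{s:|s_n|\le\sigma_n\ \forall n\}$ for all $u\in\mathcal U$ and $w\in\mathcal W$. Moreover,

$$\kappa:=\max_m\sum_n|Z_{mn}|\sigma_n\le\tfrac3{16}.$$

This is a standard type of solvability condition [17]. For $s\in\mathcal S$, the map $v\mapsto\mathbf 1+Z(s/v)^*$ sends $\{\|v-\mathbf 1\|_\infty\le1/4\}$ into itself and contracts by a factor $1/3$. Its fixed point is the high-voltage solution, which we use throughout. It is smooth in $s$ by the implicit function theorem, and

$$|v_n-1|\le\tfrac43\kappa\le\tfrac14,\qquad|i_n|\le\tfrac43\sigma_n.\tag{2}$$

Let $\nu=H(s):=v\circ v^*$ collect the squared voltage magnitudes. The derivative of $H$ at $s=0$ is the real-linear map $Jx:=2\Re(Zx^*)$.

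**Assumption 2** (*Load ramps*). The load $w(t)\in\mathcal W$ is Lipschitz, with $|\dot w_n|\le\omega\sigma_n$ for a known $\omega>0$. We call such trajectories admissible.

### B. OPF and the measurement problem

Given a cost $C$ and limits $\underline\nu,\bar\nu\in\mathbb R^N$, the AC OPF is

$$C^{\rm opt}(w):=\min\{C(u):u\in\mathcal U,\ \underline\nu\le H(u-w)\le\bar\nu\}.\tag{3}$$

Each node has a magnitude meter. At the times $t_k=k\delta$, meters may broadcast reports one after another, with negligible delay. Setpoints move linearly from $u^k$ to $u^{k+1}$ during $[t_k,t_{k+1}]$. Fix an accuracy $\epsilon>0$.

**Assumption 3** (*Measurement errors*). Every reading satisfies $|\tilde\nu_n-\nu_n|\le\epsilon/5$. The error is otherwise arbitrary, and it includes the rounding of reported values to multiples of $\epsilon/10$.

**Problem 1.** Determine the communication rate needed to know all voltage magnitudes to accuracy $O(\epsilon)$ at all times, for every admissible load. Design a controller for (3) that operates at this rate and never violates the voltage limits.

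## III. Safe OPF Pursuit with Event-Triggered Measurements

### A. A network constant

Let $z_n$ be the $n$th column of $Z$, and define

$$\Gamma:=\min\Big\{\sum_n\sigma_n\|z_n\|_G:\ G=G^{\mathsf H}\succ0,\ G_{nn}=1\ \forall n\Big\}.\tag{4}$$

Fix a minimizer $G$, put $g_n:=\|z_n\|_G$, and set

$$S:=\frac1\Gamma\sum_n\frac{\sigma_n}{g_n}z_nz_n^{\mathsf H},\qquad K:=\Re S+S\circ S^*,\qquad M:=\Gamma G^{-1}SG^{-1}.$$

All three matrices are positive definite, and $K$ is real. We measure injections in the norm

$$\|x\|_\sigma^2:=\frac1\Gamma\sum_n\frac{g_n}{\sigma_n}|x_n|^2.$$

This is a weighted mean square of the ratios $|x_n|/\sigma_n$, so $\|x\|_\sigma\le\max_n|x_n|/\sigma_n$.

**Lemma III.1** (*Properties of $\Gamma$*).

(i) The minimum in (4) is attained, $M$ is diagonal, and $\operatorname{tr}M=\Gamma$.

(ii) $\Gamma\ge\kappa$ and $\Gamma\ge\sum_n\sigma_n|Z_{nn}|$.

(iii) If $x^{\mathsf H}Zx$ has nonnegative real and imaginary parts for all $x$, then

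$$\Gamma\le\sqrt2\,\max_n|Z_{nn}|\sum_n\sigma_n.$$

The hypothesis of (iii) holds for every shunt-free network of resistive-inductive lines, because $x^{\mathsf H}Zx$ is the complex power absorbed by the lines under the current injections $x$. Since $1/|Z_{nn}|$ is the short-circuit power at node $n$, this bound does not grow when the same total rating is divided among more nodes.

Let $\Omega(s):=DH(s)-J$ be the Jacobian error, and put

$$\Gamma_2:=20\,\Gamma^2\max\{1,\sqrt\Gamma\},\qquad\Gamma_1:=2\Gamma+\Gamma_2.$$

**Lemma III.2** (*Sensitivities*). Under Assumption 1, for all $s\in\mathcal S$ and $x\in\mathbb C^N$:

(i) $\|DH(s)x\|_\infty\le5\kappa\max_n|x_n|/\sigma_n$;

(ii) $\|\Omega(s)x\|_\infty\le E_J\|x\|_\sigma$ for a constant $E_J\le16\kappa\sqrt{\kappa\Gamma}$;

(iii) $\|Jx\|_K\le2\Gamma\|x\|_\sigma$ and $\|\Omega(s)x\|_K\le\Gamma_2\|x\|_\sigma$;

(iv) there is a real $\tilde G\succ0$ with unit diagonal and $\operatorname{tr}(\tilde G^{-1}K)\le6$.

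The proofs are in Appendices A and B. Part (iii) places the entire AC nonlinearity in an ellipsoid shaped by $K$. This is why the estimation error below has no linearization floor.

### B. Feedback-based online algorithm

The algorithm stores an estimate $\hat\nu$ and a real matrix $P\succ0$, whose $n$th column is denoted by $P_{\cdot n}$.

**Algorithm 1** (*Event-triggered voltage feedback*).

**Initialization:** set $\hat\nu=\mathbf 1+Ju^0$ and $P=\Gamma_1K$.

**Real-time operation:** at each $t_k$, perform the following steps.

[S1] While some meter has $|\tilde\nu_n-\hat\nu_n|>4\epsilon/5$, any one such meter reports $n$ and $e:=\tilde\nu_n-\hat\nu_n$, and

$$\hat\nu\leftarrow\hat\nu+\frac{e}{P_{nn}}P_{\cdot n},\qquad P\leftarrow P-\frac{2}{3P_{nn}}P_{\cdot n}P_{\cdot n}^\top.\tag{5}$$

Call the final estimate $\hat\nu^k$.

[S2] Choose $u^{k+1}\in\mathcal U$, for instance by (8) below.

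[S3] Set $\hat\nu\leftarrow\hat\nu^k+J(u^{k+1}-u^k)$ and

$$P\leftarrow P+\big(\Gamma_1\omega\delta+\Gamma_2\|u^{k+1}-u^k\|_\sigma\big)K.$$

Between samples, the estimate is $\hat\nu(t):=\hat\nu^k+J(u(t)-u^k)$.

When [S2] depends only on the reports, every meter can run its own copy of the algorithm, and no other messages are needed. Each update (5) takes $O(N^2)$ operations.

### C. Communication rate and its optimality

The upper bounds rest on the following property of (5).

**Lemma III.3** (*Report count*). Let Assumption 3 hold. Let $K,\tilde G\succ0$ be any real matrices such that $\tilde G$ has unit diagonal and $\operatorname{tr}(\tilde G^{-1}K)\le\theta$. Let $q_0,q_1,\dots>0$, and suppose that:

- initially, $P=q_0K$ and $\|\nu-\hat\nu\|_K\le q_0$;
- between the executions of [S1] at $t_{j-1}$ and $t_j$, $P$ increases by $q_jK$, and $\nu-\hat\nu$ changes by a vector of $K$-norm at most $q_j$.

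Then the reports made up to and including $t_k$ satisfy

$$\sum|e|\le2\sqrt\theta\,(q_0+\dots+q_k).$$

We will use the sampling period and ramp limit

$$\delta=\frac{\epsilon}{5\kappa\omega},\qquad r=\frac{\omega\delta}{\Gamma}.\tag{6}$$

With this period, the loads move each voltage by at most $\epsilon$ between samples.

**Theorem III.4** (*Achievable rate*). Let Assumptions 1–3 hold. For any rule in [S2] and any order of reports, [S1] terminates with $\|\hat\nu^k-\nu(t_k)\|_\infty\le\epsilon$. The number of reports up to and including $t_k$ is at most

$$\frac7\epsilon\Big[\Gamma_1(1+\omega t_k)+\Gamma_2\sum_{j<k}\|u^{j+1}-u^j\|_\sigma\Big].$$

Suppose in addition that $\Gamma\le1$, that (6) holds, and that $\|u^{k+1}-u^k\|_\sigma\le r$ for all $k$. Then:

(i) $\|\hat\nu(t)-\nu(t)\|_\infty\le6\epsilon$ for all $t\ge0$;

(ii) at most $300\,\Gamma(1+\omega t)/\epsilon$ reports are made in $[0,t]$;

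(iii) the reports and their timing can be encoded with $O(\Gamma\omega\epsilon^{-1}\log2N)$ bits per unit time in the long run, with an absolute implied constant.

The proofs are in Appendix C. Under the additional hypotheses, the algorithm uses $O(\Gamma/\kappa)$ reports per sampling period on average, in place of $N$.

For the converse we allow much more general architectures. A *causal scheme* has an arbitrary period $\delta>0$. At each $t_k$, an encoder that knows the whole load history up to $t_k$ deterministically selects a message, possibly empty. The messages so far determine bounded continuous functions $u(t)\in\mathcal U$ and $\hat\nu(t)\in\mathbb R^N$ on $[t_k,t_{k+1})$.

Let $\mathcal T_k$ be the number of distinct message sequences up to $t_k$, over all admissible loads. The *rate* of the scheme is $R:=\liminf_k t_k^{-1}\log_2\mathcal T_k$. This definition counts the information carried by timing and by silence.

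**Theorem III.5** (*Necessary rate*). Let Assumptions 1–2 hold, and let $\mathcal W$ have nonempty interior. There is a constant $c$, depending only on $Z$, the ratings and $\mathcal W$, with the following property. If a causal scheme ensures

$$\frac1\Gamma\sum_nM_{nn}\big(\nu_n(t)-\hat\nu_n(t)\big)^2\le\epsilon^2\tag{7}$$

for all $t\ge0$ and all admissible loads, then

$$R\ \ge\ \frac{\Gamma\omega}{5\epsilon}-c\,\omega.$$

In particular, this holds for every scheme that ensures $\|\nu(t)-\hat\nu(t)\|_\infty\le\epsilon$.

The proof is in Appendix D. It lets the loads follow the estimation error in positive feedback. This turns the static network into an unstable dynamical system, and the optimality condition of (4) bounds its rate of volume expansion from below.

Let $R_{\min}(\epsilon)$ be the infimal rate at which all voltages can be tracked within $\epsilon$. If $\Gamma\le1$ and $\mathcal W$ has nonempty interior, the two theorems give

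$$\frac15\le\liminf_{\epsilon\to0}\frac{\epsilon R_{\min}(\epsilon)}{\Gamma\omega}\le\limsup_{\epsilon\to0}\frac{\epsilon R_{\min}(\epsilon)}{\Gamma\omega}=O(\log2N).$$

Theorem III.5 also applies to controllers that form no estimate. Taking $\hat\nu$ constant, it bounds the rate of any controller that holds all voltages in a band of half-width $\epsilon$. It does the same for any controller that keeps the voltage cost $\Gamma^{-1}\sum_nM_{nn}(\nu_n-1)^2$ below $\epsilon^2$. An OPF instance with few binding limits may need less communication.

### D. Constraint satisfaction and tracking guarantees

For any $\delta,r>0$, let $\eta:=2\epsilon+5\kappa\omega\delta+E_Jr$. In [S2], take

$$\begin{aligned}u^{k+1}\in\arg\min_{y\in\mathcal U}\ &C(y)\\ \text{s.t. }\ &\|y-u^k\|_\sigma\le r,\\ &\underline\nu+(\eta-\epsilon)\mathbf 1\le\hat\nu^k+J(y-u^k)\le\bar\nu-(\eta-\epsilon)\mathbf 1.\end{aligned}\tag{8}$$

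In terms of the velocity $(y-u^k)/\delta$, the last line is the barrier constraint of [1] with gain $1/\delta$ and tightened limits; see also [3]. We replace the gradient step by a ramp-limited minimization of the cost.

**Assumption 4** (*Cost and margin*). The cost $C$ is continuous and $\mu$-strongly convex on $\mathcal U$ in the norm $\|\cdot\|_\sigma$. It varies by at most $C_0$ over $\mathcal U$, and $\mathcal U$ has diameter at most $D$ in this norm. There is $\gamma>0$ such that every $w\in\mathcal W$ admits a point $u^\circ\in\mathcal U$ with

$$\underline\nu+\gamma\mathbf 1\le H(u^\circ-w)\le\bar\nu-\gamma\mathbf 1.$$

The controller need not know $u^\circ$.

**Theorem III.6** (*Exact safety and global tracking*). Let Assumptions 1–3 hold. Run Algorithm 1 with (8), a continuous cost, and $\underline\nu\le\nu(0)\le\bar\nu$.

(i) As long as (8) is feasible, $\underline\nu\le\nu(t)\le\bar\nu$, both at and between samples.

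(ii) Suppose also that Assumption 4 holds, $r\le D$, and $\gamma\ge4D\eta/r$. Then (8) is feasible at every step. For all $k\ge\gamma/(4\eta)$,

$$C(u^k)-C^{\rm opt}(w(t_k))\le36\,\frac{C_0\eta}{\gamma}+512\,\frac{C_0^2\eta^2}{\mu\gamma^2r^2}.$$

The proof is in Appendix E. With (6), we have $\eta\le6.2\epsilon$ and $\eta/r\le31\kappa\Gamma$. Suppose that $\Gamma\le1$, $\epsilon\le5D\kappa\Gamma$ and $\gamma\ge124D\kappa\Gamma$. The closed loop is then always safe, uses $O(\Gamma\omega/\epsilon)$ reports per unit time, and eventually has excess cost

$$O\Big(\frac{C_0\epsilon}{\gamma}+\frac{C_0^2\kappa^2\Gamma^2}{\mu\gamma^2}\Big)$$

over the global optimum of the nonconvex problem (3). The second term comes from the fixed Jacobian and the ramp limit, and it does not vanish with $\epsilon$. With our worst-case constants, the condition on $\gamma$ requires considerably lighter loading than Assumption 1. No other result uses it.

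### E. Extensions

*Radial networks with unknown impedances.* Consider a single-phase radial network without shunts. For each line $l$, suppose that only a bound $\bar\zeta_l\ge|\zeta_l|$ on its impedance $\zeta_l$ is known. Let $\chi_l$ be the indicator vector of the nodes downstream of $l$, and set

$$a_l:=\bar\zeta_l\,\chi_l^\top\sigma,\qquad T:=\sum_la_l,\qquad L:=1+\lceil\log_2N\rceil.$$

Use $K:=T^{-1}\sum_la_l\chi_l\chi_l^\top$ in Algorithm 1, and initialize with $\hat\nu=\mathbf 1$ and $P=6TK$. Replace [S3] by $P\leftarrow P+12T\omega\delta K$.

**Theorem III.7** (*Unknown impedances*). Let Assumptions 1–3 hold on such a network, and let $|\dot u_n|\le\omega\sigma_n$ for all $n$. Then $\|\hat\nu^k-\nu(t_k)\|_\infty\le\epsilon$ for all $k$. At most $22LT(1+2\omega t_k)/\epsilon$ reports are made up to and including $t_k$.

The proof is in Appendix F. For resistive-inductive lines, the sum of $|\zeta_l|$ along the path to node $n$ is at most $\sqrt2|Z_{nn}|$. If the bounds $\bar\zeta_l$ are within a constant factor of the truth, Lemma III.1(ii) therefore gives $T=O(\Gamma)$. The report rate is then $O(\Gamma\omega\epsilon^{-1}\log2N)$, with no restriction on $\Gamma$.

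## IV. Comparison with Other Metering Schemes

Our comparison is analytical, and it counts messages of arbitrary length. A *protocol* is deterministic and proceeds in turns, finitely many in each bounded interval. At each turn, one sensor either speaks or stays silent, based on its own past observations and the public record. The record determines the schedule of turns and the estimate.

A *uniform feeder* is a path of $N$ identical resistive-inductive lines with equal ratings, so that $Z_{mn}=\zeta\min\{m,n\}$.

**Proposition IV.1** (*Message lower bounds*). Let Assumptions 1–2 hold, with $u\equiv0$ and $0$ in the interior of $\mathcal W$. For sufficiently small $\epsilon$, every protocol that tracks all voltages within $\epsilon$ sends, on some admissible trajectory and in the long run:

(a) at least $\kappa\omega/(6\epsilon)$ messages per unit time, whatever the sensors observe;

(b) at least $N\kappa\omega/(12\epsilon)$ messages per unit time, if the network is a uniform feeder and sensor $n$ observes only the load $w_n$.

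The proof, in Appendix G, uses an adversary argument of the kind common in distributed monitoring [18].

On a uniform feeder, $\kappa=|\zeta|\sigma_1N(N+1)/2$, and Lemma III.1 gives $\kappa\le\Gamma\le2\sqrt2\kappa<1$. For small $\epsilon$, the message rates compare as follows.

| Scheme | Messages per unit time |
|---|---|
| Any protocol based on load meters | $\Omega(N\kappa\omega/\epsilon)$ |
| Reading all voltmeters at every sample | $\Omega(N\kappa\omega/\epsilon)$ |
| Algorithm 1 | $O(\kappa\omega/\epsilon)$ |
| Any protocol with any sensors | $\Omega(\kappa\omega/\epsilon)$ |

The second row follows from (a) by treating each sweep as one message. Voltage feedback thus has an advantage of order $N$ over load metering on this feeder, but synchronous sampling does not realize it.

As a numerical instance, suppose that $\Gamma\le0.1$, that $\delta$ is as in (6), and that the setpoints ramp no faster than the loads. The first bound of Theorem III.4 then gives at most $24$ reports per period on average, for every $N$.

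## V. Conclusions

For moderately loaded AC networks with $\Gamma\le1$, we determined the asymptotic data rate for tracking all voltage magnitudes, up to the length of a node address. The rate is attained by an event-triggered filter whose report count has no further dependence on the number of nodes. Under a margin condition, the filter supports exactly safe OPF pursuit with a global cost guarantee.

Our bounds are cumulative, so reports may come in bursts. Communication delays, the logarithmic gap in the bit rate, and the optimal rate for meshed networks with large $\Gamma$ remain open.

## Appendix

### A. Proof of Lemma III.1

(i) The matrices in (4) form a bounded set. The objective is at least $(\min_n\sigma_n)\operatorname{tr}(G^{-1}ZZ^{\mathsf H})^{1/2}$, which diverges as $G$ approaches a singular matrix. Hence a minimizer exists.

At the minimizer, the derivative in a Hermitian direction $E$ with zero diagonal is $-\frac12\operatorname{tr}(ME)$. It vanishes for all such $E$, so $M$ is diagonal. Therefore $\operatorname{tr}M=\operatorname{tr}(GM)=\sum_n\sigma_ng_n=\Gamma$.

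(ii) By (N1), $|Z_{mn}|\le g_n$ for all $m,n$. Both bounds follow.

(iii) Write $e^{-\mathrm j\pi/4}Z=A+\mathrm jB$, with $\mathrm j$ the imaginary unit and $A,B$ Hermitian. The hypothesis says that $A\pm B\succeq0$. If $x^{\mathsf H}Ax=0$, then $(A\pm B)x=0$, so $Zx=0$. Thus $A\succ0$. Moreover $\|A^{-1/2}BA^{-1/2}\|\le1$, so $BA^{-1}B\preceq A$ and

$$\|z_n\|_A^2=(A+BA^{-1}B)_{nn}\le2A_{nn}\le2|Z_{nn}|.$$

Let $\bar z:=\max_n|Z_{nn}|$. Adding a nonnegative diagonal matrix to $A/\bar z$ produces a matrix $G'$ with unit diagonal. It satisfies $\|z_n\|_{G'}^2\le\bar z\|z_n\|_A^2\le2\bar z^2$. ∎

### B. Proof of Lemma III.2

Let $\rho:=\sqrt{\kappa\Gamma}$, so that $\kappa\le\rho\le\Gamma$. For any $c\in\mathbb C^N$, Cauchy–Schwarz gives

$$|c^{\mathsf H}Zx|^2\le\Big(\sum_n\frac{\sigma_n}{g_n}|c^{\mathsf H}z_n|^2\Big)\Big(\sum_n\frac{g_n}{\sigma_n}|x_n|^2\Big)=\Gamma^2\|x\|_\sigma^2\,c^{\mathsf H}Sc.$$

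Since $|Z_{mn}|\le g_n$, we also have $\Gamma S_{mm}\le\kappa$. Hence

$$\|Zx\|_S\le\Gamma\|x\|_\sigma,\qquad\|Zx\|_\infty\le\rho\|x\|_\sigma.\tag{9}$$

By (N2) and (N3),

$$\|\Re(Zx)\|_K\le\Gamma\|x\|_\sigma,\qquad\|\Re((Zx)^*\circ Zy)\|_K\le\Gamma^2\|x\|_\sigma\|y\|_\sigma.\tag{10}$$

Let $y$ be the derivative of the currents in the direction $x$ of the powers. Differentiating (1) gives

$$y=\frac{x^*-i\circ(Zy)^*}{v^*},\qquad DH(s)x=2\Re(v^*\circ Zy).\tag{11}$$

By (2), $\|Zy\|_\infty\le\|Z(x/v)^*\|_\infty+\frac13\|Zy\|_\infty$. Therefore

$$\|Zy\|_\infty\le2\kappa\max_n|x_n|/\sigma_n,\qquad\|Zy\|_\infty\le2\rho\|x\|_\sigma.\tag{12}$$

The first bound and $|v_n|\le5/4$ prove (i).

Now let $\|x\|_\sigma=1$. From (11),

$$y-x^*=-\frac{x^*\circ(v-\mathbf 1)^*}{v^*}-\frac{i\circ(Zy)^*}{v^*}.$$

The first term has $\sigma$-norm at most $\frac{16}9\kappa$. The $n$th entry of the second has modulus at most $\frac{32}9\rho\sigma_n$. Using (9) for the first term and the definition of $\kappa$ for the second, we obtain

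$$\|y-x^*\|_\sigma\le\tfrac{16}3\rho,\qquad\|Z(y-x^*)\|_\infty\le\tfrac{16}3\kappa\rho.$$

Moreover,

$$\Omega(s)x=2\Re\big(Z(y-x^*)\big)+2\Re\big((Zi)^*\circ Zy\big).$$

Its maximum norm is at most $\frac{32}3\kappa\rho+\frac{16}3\kappa\rho=16\kappa\rho$, which proves (ii). By (10), its $K$-norm is at most

$$\tfrac{32}3\Gamma\rho+\tfrac83\Gamma^2\big(1+\tfrac{16}3\rho\big)\le\Gamma^2\big(\tfrac{40}3+\tfrac{128}9\rho\big)\le\Gamma_2,$$

where we used $\rho\le\sqrt{3\Gamma}/4$. The bound on $Jx$ is immediate from (10). This proves (iii).

For (iv), take $\tilde G:=\frac13(G+G^*+G\circ G^*)$. Write $S=\sum_nh_nh_n^{\mathsf H}$, so that $\sum_n\|h_n\|_G^2=\operatorname{tr}(G^{-1}S)=1$. Since $\tilde G$ is real and $\tilde G\succeq G/3$, we have $\operatorname{tr}(\tilde G^{-1}\Re S)=\operatorname{tr}(\tilde G^{-1}S)\le3$. By (N2),

$$\operatorname{tr}\big(\tilde G^{-1}(S\circ S^*)\big)\le3\sum_{m,n}\|h_m\circ h_n^*\|_{G\circ G^*}^2\le3.\qquad∎$$

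### C. Proofs of Lemma III.3 and Theorem III.4

*Lemma III.3.* Let $x:=\nu-\hat\nu$, and consider the two potentials

$$U:=\|x\|_P^2,\qquad\Phi:=\operatorname{tr}(\tilde G^{-1}P).$$

Initially, $U\le q_0$ and $\Phi\le\theta q_0$. Between $t_{j-1}$ and $t_j$, $\Phi$ increases by at most $\theta q_j$, and $U$ increases by at most $q_j$ because of (N4).

Consider a report from node $n$. Put $p:=P_{nn}$ and $d:=e-x_n$. Then $|d|\le\epsilon/5<|e|/4$, and so $|x_n|\ge3|e|/4$.

By the Sherman–Morrison formula, (5) adds $2/p$ to the $(n,n)$ entry of $P^{-1}$. In particular, $P$ stays positive definite. The new error is $x-eP_{\cdot n}/p$, and its $n$th entry is $-d$. Hence

$$U^+=U-\frac{2ex_n}p+\frac{e^2}p+\frac{2d^2}p=U-\frac{x_n^2-3d^2}{p}\le U-\frac38\,\frac{e^2}p.$$

By (N1), $\|P_{\cdot n}\|_{\tilde G}\ge p$, so

$$\Phi^+=\Phi-\frac2{3p}\|P_{\cdot n}\|_{\tilde G}^2\le\Phi-\frac23\,p.$$

Let $Q:=q_0+\dots+q_k$. Both potentials are nonnegative. Every finite initial segment of the reports up to $t_k$ therefore satisfies $\sum e^2/p\le\frac83Q$ and $\sum p\le\frac32\theta Q$. Cauchy–Schwarz gives $\sum|e|\le2\sqrt\theta\,Q$. ∎

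*Theorem III.4.* With $s=u^0-w(0)$, the initial error is

$$H(s)-\mathbf 1-Ju^0=-Jw(0)+\int_0^1\Omega(\lambda s)s\,d\lambda.$$

By Lemma III.2(iii), its $K$-norm is at most $\Gamma_1$. Between consecutive samples, the error changes by

$$\int_{t_k}^{t_{k+1}}\big(-J\dot w+\Omega(u-w)(\dot u-\dot w)\big)\,dt,$$

whose $K$-norm is at most $\Gamma_1\omega\delta+\Gamma_2\|u^{k+1}-u^k\|_\sigma$.

Lemma III.3 thus applies with $\theta=6$, and with $Q$ equal to the bracket in the theorem. It gives $\sum|e|\le5Q$. Each report has $|e|>4\epsilon/5$, so there are at most $7Q/\epsilon$ reports. Hence [S1] terminates, and on termination the error is at most $4\epsilon/5+\epsilon/5=\epsilon$.

Now impose the additional hypotheses. By Lemma III.2(i)–(ii), the error between samples is at most

$$\epsilon+5\kappa\omega\delta+E_Jr\le2\epsilon+\tfrac{16}5\epsilon\le6\epsilon,$$

which is (i). Next, $\Gamma_1\le22\Gamma$ and $\Gamma_2r=20\Gamma\omega\delta$. Hence $Q\le42\Gamma(1+\omega t_k)$, which gives (ii).

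For (iii), encode each report by a flag, the node index, the sign of $e$, and the integer $10|e|/\epsilon$ in unary. Close each period with one bit. The unary codes have total length $O(Q/\epsilon)$, since $\sum|e|\le5Q$. The closing bits cost $1/\delta\le5\Gamma\omega/\epsilon$ per unit time. The remaining fields cost $O(\log2N)$ bits per report. ∎

### D. Proof of Theorem III.5

*Step 1: the load motion.* Choose a polydisc $\mathcal D=\{w:|w_n-\bar w_n|\le\lambda\sigma_n\ \forall n\}$, with $\lambda>0$, in the interior of $\mathcal W$. Given $u$, $\hat\nu$ and $w$, let $v,i,\nu$ be the power flow solution at $u-w$. Define

$$\xi:=\frac{\nu-\hat\nu}\epsilon,\qquad b_n:=\frac{3}{8g_n}z_n^{\mathsf H}G^{-1}(\xi/v^*),\qquad\psi_n:=\sigma_n\phi(b_n),$$

where $\phi(b):=b/\sqrt{1+|b|^2}$. Let $\mathcal Ly:=v\circ y^*+i^*\circ Zy$ be the derivative of the map $i\mapsto s$. The loads will obey

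$$\dot w=F:=-\frac\omega3\mathcal L\psi-\frac{\omega}{2\lambda}(w-\bar w).\tag{13}$$

Since $|\psi_n|\le\sigma_n$, (2) gives $|(\mathcal L\psi)_n|\le(\frac54+\frac43\kappa)\sigma_n\le\frac32\sigma_n$. The $n$th entry of the first term of $F$ thus has modulus at most $\omega\sigma_n/2$. That of the second term points toward $\bar w_n$, and it has modulus $\omega\sigma_n/2$ on the boundary of the $n$th disc. Hence $\mathcal D$ is forward invariant, and $|\dot w_n|\le\omega\sigma_n$ on $\mathcal D$.

By causality, (13) can be solved in closed loop with the scheme, one period at a time. Every initial point in $\mathcal D$ yields an admissible trajectory, along which (7) holds.

*Step 2: the divergence.* Fix $u$ and $\hat\nu$, and consider a point $w$ at which (7) holds. Then $\sum_nM_{nn}\xi_n^2\le\Gamma$, so $\xi$ lies in a fixed compact set.

Regard $F$ as a smooth function of $(s,w,\xi)$. The terms of $\operatorname{div}_wF$ in which $\xi$ is not differentiated are bounded by $c_0\omega$, with $c_0$ depending only on $Z$, $\sigma$ and $\lambda$. Since $\partial i/\partial w=-\mathcal L^{-1}$, the remaining term is

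$$\frac\omega3\operatorname{tr}\Big(\mathcal L\,\frac{\partial\psi}{\partial\xi}\frac{\partial\xi}{\partial i}\,\mathcal L^{-1}\Big)=\frac\omega3\operatorname{tr}\Big(\frac{\partial\psi}{\partial\xi}\frac{\partial\xi}{\partial i}\Big).$$

These are traces of real-linear maps on $\mathbb C^N$.

Let $\Lambda:=\operatorname{diag}(v/v^*)$. A perturbation $h\in\mathbb C$ of $i_n$ produces $(d\xi)/v^*=\epsilon^{-1}(z_nh+\Lambda z_n^*h^*)$. Through $\xi$, it changes $b_n$ by

$$\frac3{8\epsilon}(g_nh+c_nh^*),\qquad c_n:=\frac{z_n^{\mathsf H}G^{-1}\Lambda z_n^*}{g_n}.$$

The Wirtinger derivatives of $\phi$ satisfy

$$\partial_b\phi=\frac{1+|b|^2/2}{(1+|b|^2)^{3/2}}\ge1-|b|^2,\qquad|\partial_{b^*}\phi|=\frac{|b|^2}{2(1+|b|^2)^{3/2}}\le\frac{|b|}4.$$

The real trace of $h\mapsto\alpha h+\beta h^*$ is $2\Re\alpha$. Therefore

$$\operatorname{tr}\Big(\frac{\partial\psi}{\partial\xi}\frac{\partial\xi}{\partial i}\Big)\ge\frac3{4\epsilon}\sum_n\sigma_n\Big(g_n-g_n|b_n|^2-\frac{|b_n||c_n|}4\Big).\tag{14}$$

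We now use twice that $M$ is diagonal. First, by (2) and (7),

$$\sum_n\sigma_ng_n|b_n|^2=\frac9{64}\sum_nM_{nn}\frac{\xi_n^2}{|v_n|^2}\le\frac\Gamma4.$$

Second, $\|z_n^*\|_{G^*}=g_n$ implies $|c_n|^2\le z_n^{\mathsf H}G^{-1}\Lambda G^*\Lambda^{\mathsf H}G^{-1}z_n$. The matrix $\Lambda G^*\Lambda^{\mathsf H}$ has unit diagonal, so

$$\sum_n\frac{\sigma_n}{g_n}|c_n|^2\le\operatorname{tr}(\Lambda G^*\Lambda^{\mathsf H}M)=\Gamma.$$

By Cauchy–Schwarz, $\sum_n\sigma_n|b_n||c_n|\le\Gamma/2$. The right side of (14) is thus at least $\frac{3\Gamma}{4\epsilon}(1-\frac14-\frac18)$. Wherever (7) holds, we conclude that

$$\operatorname{div}_wF\ge h_0:=\frac{5\Gamma\omega}{32\epsilon}-c_0\omega.$$

*Step 3: counting.* Fix a message sequence up to $t_k$. It fixes $u(\cdot)$ and $\hat\nu(\cdot)$ on $[0,t_k]$, and hence a flow of (13). Let $\mathcal A\subset\mathcal D$ be the closed set of initial points whose trajectories under this flow satisfy (7) on $[0,t_k]$.

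The flow maps $\mathcal A$ injectively into $\mathcal D$. By Liouville's formula, its Jacobian determinant on $\mathcal A$ is at least $e^{h_0t_k}$. So $\operatorname{vol}\mathcal A\le e^{-h_0t_k}\operatorname{vol}\mathcal D$.

By Step 1, each point of $\mathcal D$ belongs to the set $\mathcal A$ of the message sequence that it generates. Hence $\mathcal T_k\ge e^{h_0t_k}$ and $R\ge h_0/\ln2$. Finally, $5/(32\ln2)>1/5$. ∎

### E. Proof of Theorem III.6

(i) Let $t=t_k+\lambda\delta$ with $\lambda\in[0,1]$. By Lemma III.2(i)–(ii),

$$\nu(t)=(1-\lambda)\nu(t_k)+\lambda\big[\nu(t_k)+J(u^{k+1}-u^k)+f\big]$$

for some $f$ with $\|f\|_\infty\le5\kappa\omega\delta+E_Jr$. The bracket is within $\eta-\epsilon$ of $\hat\nu^k+J(u^{k+1}-u^k)$, so by (8) it satisfies the limits. The claim follows by induction on $k$.

(ii) Put $b:=2\eta/\gamma$. The hypotheses give $E_JD\le\eta D/r\le\gamma/4$, $bD\le r/2$ and $b\le1/2$. For $u,u'\in\mathcal U$ and $w\in\mathcal W$, Lemma III.2(ii) gives

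$$\|H(u'-w)-H(u-w)-J(u'-u)\|_\infty\le E_J\|u'-u\|_\sigma.\tag{15}$$

We verify upper voltage limits only; the lower ones are symmetric.

*Feasibility.* Suppose that the limits hold at $t_k$. Write $u=u^k$. Let $u^{\rm opt}$ be a global minimizer and $u^\circ$ a point from Assumption 4, both for $w(t_k)$. Put $d:=\|u^{\rm opt}-u\|_\sigma$ and $a:=\min\{1/4,\,r/(2d)\}$, with $a=1/4$ if $d=0$. Define

$$y:=u+a(u^{\rm opt}-u)+b(u^\circ-u).$$

Then $y\in\mathcal U$ and $\|y-u\|_\sigma\le ad+bD\le r$. By (15), and since $aE_Jd\le\eta/2$,

$$\hat\nu^k+J(y-u)\le\bar\nu+\big(\epsilon+aE_Jd-b(\gamma-E_JD)\big)\mathbf 1\le\bar\nu-(\eta-\epsilon)\mathbf 1.$$

So $y$ is feasible for (8). By (i), the limits hold at $t_{k+1}$, and induction gives feasibility at every step.

*Drift of the optimal value.* Let $u'$ be optimal for $w(t_{k+1})$. Under the load $w(t_k)$, it violates the limits by at most $5\kappa\omega\delta\le\eta$. Applying (15) twice shows that $u'':=u'+b(u^\circ-u')$ satisfies

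$$H(u''-w(t_k))\le\bar\nu+(\eta-b\gamma+2bE_JD)\mathbf 1\le\bar\nu.$$

By convexity of $C$, it follows that $C^{\rm opt}(w(t_k))\le C^{\rm opt}(w(t_{k+1}))+bC_0$.

*Descent.* Let $\Delta_k:=C(u^k)-C^{\rm opt}(w(t_k))\ge0$ and $\Theta:=2bC_0$. Since $1-a-b\ge1/4$, strong convexity gives

$$C(u^{k+1})\le C(y)\le C(u)-a\Delta_k+bC_0-\tfrac\mu8ad^2.$$

Consequently,

$$\Delta_{k+1}\le\Delta_k-a\big(\Delta_k+\tfrac\mu8d^2\big)+\Theta\le\Delta_k-\min\Big\{\frac{\Delta_k}4,\ r\sqrt{\frac{\mu\Delta_k}8}\Big\}+\Theta.$$

The last step uses the arithmetic-geometric mean inequality when $a=r/(2d)$.

Let $\bar\Delta:=\max\{8\Theta,\,32\Theta^2/(\mu r^2)\}$. If $\Delta_k\ge\bar\Delta$, then $\Delta_{k+1}\le\Delta_k-\Theta$. Otherwise $\Delta_{k+1}\le\bar\Delta+\Theta$. Thus $\Delta_k\le\max\{C_0-k\Theta,\ \bar\Delta+\Theta\}$. Substituting $\Theta=4\eta C_0/\gamma$ proves the bound. ∎

### F. Proof of Theorem III.7

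Let line $l$ join the parent $m$ to the child $n$, and put

$$d_l:=\nu_n-\nu_m=\Re\big((v_n+v_m)^*\zeta_l\,\chi_l^\top i\big).$$

Then $\nu=\mathbf 1+\sum_ld_l\chi_l$. Consider any path in $\mathcal S$ with $|\dot s_n|\le\omega'\sigma_n$. By (11) and (12), $\|\dot v\|_\infty\le2\kappa\omega'$ and $|di_n/dt|\le2\omega'\sigma_n$. Together with (2), this gives

$$|\dot d_l|\le\big(\tfrac52\cdot2+4\kappa\cdot\tfrac43\big)\omega'a_l\le6\omega'a_l.$$

By Cauchy–Schwarz, $\|\dot\nu\|_K\le6T\omega'$. Applying this along the segment from $0$ to $s(0)$ bounds the initial error by $6T$. Applying it with $\omega'=2\omega$ bounds each increment by $12T\omega\delta$.

It remains to choose $\tilde G$. We use the dyadic factorization familiar from continual counting [19]. Number the nodes in depth-first order, so that each $\chi_l$ is the indicator of an interval. For $j=0,\dots,L-1$, partition $\{1,\dots,N\}$ into consecutive blocks of length $2^j$, the last possibly shorter. Let

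$$\tilde G:=\frac1L\sum_B\mathbf 1_B\mathbf 1_B^\top,$$

where the sum runs over the blocks of all levels. This matrix has unit diagonal, and it is positive definite because the singletons are blocks.

Every interval is a disjoint union of at most $2L$ blocks, so $\|\chi_l\|_{\tilde G}^2\le2L^2$. Therefore $\operatorname{tr}(\tilde G^{-1}K)\le2L^2$, and Lemma III.3 gives

$$\sum|e|\le12\sqrt2\,LT(1+2\omega t_k).$$

Dividing by $4\epsilon/5$ gives the count, since $15\sqrt2<22$. Termination and accuracy follow as in Theorem III.4. ∎

### G. Proof of Proposition IV.1

Let node $m$ attain the maximum in the definition of $\kappa$. Choose unit complex numbers $\varphi_n$ with $Z_{mn}\varphi_n^*=|Z_{mn}|$, and put $\tau:=3\epsilon/(\kappa\omega)$. In each window of length $2\tau$, with $t$ measured from its start, let

$$w_n(t)=\pm\,\omega\sigma_n\varphi_n\min\{t,2\tau-t\}.$$

The signs may depend on the node and the window. These trajectories are admissible for small $\epsilon$.

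Switching the signs on a set $A$ from all plus to all minus changes $\nu_m(\tau)$ by

$$4\omega\tau\sum_{n\in A}\sigma_n|Z_{mn}|+O(\epsilon^2).$$

For small $\epsilon$, this exceeds $2\epsilon$ whenever the sum is at least $\kappa/4$. Two such sign patterns cannot produce the same record up to time $\tau$.

(a) Take $A=\{1,\dots,N\}$. At least one of the two patterns produces a message in the window. Choose such a pattern in every window.

(b) Start a window with all signs undecided, and go through the turns up to time $\tau$. If a sensor with an undecided sign would speak under one of its two signs, fix that sign. The resulting record is consistent with every choice of the signs that remain undecided.

Let $A$ be the set of undecided nodes at time $\tau$. If $|A|\ge N/2$, then $\sum_{n\in A}n\ge N(N+1)/8$, so $\sum_{n\in A}\sigma_n|Z_{Nn}|\ge\kappa/4$. This contradicts the accuracy of the protocol. Hence more than $N/2$ sensors speak in each window of length $6\epsilon/(\kappa\omega)$. ∎

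## References

[1] A. Colot, Y. Chen, B. Cornélusse, J. Cortés, and E. Dall'Anese, "Optimal power flow pursuit via feedback-based safe gradient flow," arXiv:2312.12267.

[2] E. Dall'Anese and A. Simonetto, "Optimal power flow pursuit," *IEEE Trans. Smart Grid*, 2018.

[3] V. Häberle, A. Hauswirth, L. Ortmann, S. Bolognani, and F. Dörfler, "Non-convex feedback optimization with input and output constraints," arXiv:2004.06407.

[4] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Autom. Control*, 2024.

[5] D. Ajeyemi, Y. Chen, A. Colot, J. Cortés, and E. Dall'Anese, "Learning to pursue AC optimal power flow solutions with feasibility guarantees," arXiv:2505.22399.

[6] M. Picallo, S. Bolognani, and F. Dörfler, "Closing the loop: Dynamic state estimation and feedback optimization of power grids," arXiv:1909.02753.

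[7] S. Magnússon, G. Qu, C. Fischione, and N. Li, "Voltage control using limited communication," arXiv:1704.00749.

[8] J. Chen and L. A. Roald, "Real-time assessment of distribution grid security through adaptive smart meter measurements," arXiv:2608.04253.

[9] P. Zhang, L. Roald, and M. K. Singh, "Optimal measurement selection for certifiable voltage monitoring in power distribution systems," arXiv:2609.28785.

[10] S. Trimpe, "Event-based state estimation: An emulation-based approach," arXiv:1703.08342.

[11] G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, 2004.

[12] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, 2009.

[13] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

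[14] N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman, "Complexity measures of sign matrices," *Combinatorica*, 2007.

[15] E. Moroshko and K. Crammer, "A last-step regression algorithm for non-stationary online learning," arXiv:1303.3754.

[16] T. Wenzel, G. Santin, and B. Haasdonk, "Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy," arXiv:2105.07411.

[17] C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, "Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks," *IEEE Trans. Smart Grid*, 2018.

[18] G. Cormode, S. Muthukrishnan, and K. Yi, "Algorithms for distributed functional monitoring," *ACM Trans. Algorithms*, 2011.

[19] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. ACM STOC*, 2010.
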